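# Acceleration under Interpolation with Raw Stochastic Gradients: Finite Sums and Low-Rank Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that linear coupling can be accelerated under interpolation, without strong growth, using only the oracle of SGD: each call returns one gradient of a fresh, unidentified sample. For an average of $n$ convex $L$-smooth losses with a common minimizer, $\tilde O(n+\sqrt{nL\Theta/\varepsilon})$ calls give expected error $\varepsilon$ in any norm, where $\Theta$ bounds the initial Bregman divergence to the minimizer. The same bound holds for infinite populations of such losses if the stochastic gradients have leverage at most $n$. In high-dimensional Euclidean space, and for $n\le L\Theta/\varepsilon$, it is optimal up to logarithmic factors. The method uses neither full gradients nor control variates. It does store $\tilde O(n)$ gradients, from which it builds its mirror map, and we count only oracle calls.

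## 1 Introduction

When a model can fit all of its training data, the noise in its stochastic gradients vanishes at the solution. For smooth convex losses this gives the *weak growth* condition, under which stochastic gradient descent (SGD) has the $O(1/T)$ rate of gradient descent [Vaswani et al., 2019]. Nesterov's $O(1/T^2)$ rate is available under the much more restrictive *strong growth* condition. Paul-Dubois-Taine, Portella and Randhawa [2019] reproved this by linear coupling. They asked whether interpolation or weak growth is enough for acceleration without variance reduction. They also asked about non-Euclidean norms, constraints and strong convexity.

Some further restriction is needed. A loss that appears once in $T$ samples forces an error of order $1/T$ [Woodworth and Srebro, 2021]. This obstacle disappears for a sum of $n$ losses once $T\gg n$. For interpolating least squares the rate $n/T^2$ is indeed attainable with the oracle of SGD, but the proofs rely on a constant Hessian. For general convex losses, the methods that reach this rate take full gradients, use the index of each sample, or evaluate one sample at several points.

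**Main result.** None of these facilities is needed under interpolation. We give a stochastic linear coupling method that feeds raw stochastic gradients to a mirror step. On $n$ convex $L$-smooth losses with a common minimizer, it makes

$$\tilde O\Big(n+\sqrt{nL\Theta/\varepsilon}\Big)$$

oracle calls. The norm is arbitrary, and convex constraints are allowed. The number $n$ must be known.

The result is a special case of a theorem about weak growth. Suppose that the stochastic gradient is a linear combination of features of the sample, with leverage at most $n$, plus a residual that satisfies weak growth with constant $\ell$. The features are never observed and may change with the query point. In the Euclidean norm the cost is then $\tilde O(n+\sqrt{nL\Theta/\varepsilon}+\ell\Theta/\varepsilon)$, so only the residual escapes acceleration. We prove a matching lower bound for $n\le L\Theta/\varepsilon$ and $\ell\le L$. The theorem also accelerates continuous populations: for samples uniform on a $p$-dimensional torus, it improves polynomially on $1/\varepsilon$ when the gradient has more than $p/2$ Sobolev derivatives in the sample. This threshold is sharp.

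The price is paid in memory and arithmetic. The method stores $\tilde O(n)$ gradients, and each step solves a convex problem involving them.

Subsection 1.1 reviews earlier work. Section 2 gives the assumptions, the algorithm and the results, and explains the idea of the proof. Section 3 proves the upper bound, and Section 4 lists open questions. The coupling lemma and the remaining results are proved in the appendices.

### 1.1 Related Work

Linear coupling is due to Allen-Zhu and Orecchia [2014]. Stochastic acceleration under strong growth was established by Vaswani et al. [2019]. Hermant et al. [2025] derive strong growth for finite sums from a correlation assumption on the gradients, which interpolation does not imply. Under weak growth alone, minibatching reduces the number of rounds but leaves a sample complexity of order $1/\varepsilon$ [Woodworth and Srebro, 2021, Novoselov et al., 2026]. Acceleration with fresh samples is known for least squares [Jain et al., 2018, Liu and Belkin, 2020, Varre and Flammarion, 2022] and has been extended to generalized linear prediction [Chen et al., 2026]. Our leverage bound plays the role of the statistical condition number in that work, with no assumption on Hessians beyond smoothness.

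With access to individual losses, accelerated variance reduction attains $\tilde O(n+\sqrt{nL\Theta/\varepsilon})$ without interpolation [Allen-Zhu, 2017, Lan et al., 2019]. Such methods can be adapted when a gradient happens to identify its sample, which we do not assume. The closest work on finite sums with hidden indices is by Arjevani [2017] and Arjevani et al. [2020]. Without interpolation, the latter show that accuracy of order $1/n^2$ needs $\Omega(n^2)$ calls. They also give an SVRG-type method whose accelerated term is of order $n\sqrt{L/\varepsilon}$. Under interpolation, our bound replaces this $n$ by $\sqrt n$ and needs only $\tilde O(n^{3/2})$ calls for accuracy $1/n^2$.

Several ingredients are borrowed. Coupling to a snapshot comes from Allen-Zhu [2017] and Zhou et al. [2018], the initial doubling phase from Lan et al. [2019], and geometric epoch lengths from Lei and Jordan [2017]. Building a metric from gradients goes back at least to Duchi et al. [2011]. Regularizers that grow like $|b|\ln|b|$, paired with a penalty that cancels the stability term, are used in parameter-free online learning [Jacobsen and Cutkosky, 2022]; see also Ghai et al. [2020]. Our use of leverage follows the theory of least-squares approximation [Cohen et al., 2013]. What we add is a mirror map, built from sampled gradients, that replaces the control variate at a cost which interpolation makes affordable.

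## 2 Algorithm and Results

We first fix the setting, then state the method and its guarantees, and finally outline the argument.

### 2.1 Preliminaries

**Notation and standard assumptions.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $X$ be a compact convex set of diameter at most $R$. We minimize $f(x)=\mathbb E_u f(x,u)$ over $X$. Each loss $f(\cdot,u)$ is convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla f(x,u)\|_*\le G$ on $X$. The constants $G$ and $R$ enter the bounds only through logarithms. Fix a minimizer $x^*$ and put

$$F(x)=f(x)-f(x^*),\qquad \Gamma(x)=\langle\nabla f(x),x-x^*\rangle .$$

On $X$ we have $0\le F\le\Gamma\le GR$.

**Bregman divergence.** For a differentiable convex function $w$, write $D_w(y,x)=w(y)-w(x)-\langle\nabla w(x),y-x\rangle$. We fix a continuously differentiable $w$ that is 1-strongly convex on $X$, and a starting point $x_0\in X$ with $D_w(x^*,x_0)\le\Theta$. The *Euclidean setting* is $\|\cdot\|=\|\cdot\|_2$ and $w=\frac12\|\cdot\|_2^2$. Convexity and smoothness of the losses give, in any norm, the standard inequality

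$$\mathbb E_u\|\nabla f(x,u)-\nabla f(y,u)\|_*^2\le 2L\,D_f(y,x).\tag{2.1}$$

**Noisy gradient oracle.** Given $x\in X$, the oracle draws a new independent sample $u$ and returns $\nabla f(x,u)$. It reveals nothing else, and a sample cannot be chosen or queried again.

**Interpolation.** We say that interpolation holds if $x^*$ minimizes $f(\cdot,u)$ over $X$ for almost every $u$. The gradients at $x^*$ need not vanish. Unconstrained interpolating problems are covered by taking $X=\{x:\|x-x_0\|\le\sqrt{2\Theta}\}$, $R=2\sqrt{2\Theta}$ and $G=LR$.

**Weak growth after removing features.** Let $n\ge1$ and $\ell,\sigma\ge0$. The problem satisfies $\mathrm{WGC}(n,\ell,\sigma)$ if, for every $x\in X$, there are a measurable feature map $\phi(u)\in\mathbb R^m$ and a matrix $V\in\mathbb R^{d\times m}$ such that

$$\mathbb E_u[\phi\phi^\top]=I,\qquad \|\phi(u)\|_2^2\le n\ \text{ a.s.},\qquad \mathbb E_u\|\nabla f(x,u)-V\phi(u)\|_*^2\le \ell F(x)+\sigma^2 .\tag{2.2}$$

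Here $m$, $\phi$ and $V$ may depend on $x$ and are unknown to the algorithm. Taking traces shows that $m\le n$. There are three basic examples.

1. *Weak growth.* With $\phi\equiv1$, $V=0$ and $\sigma=0$, condition (2.2) is the usual weak growth condition.
2. *Finite sums.* Suppose $u$ takes finitely many values $i$, with possibly unknown probabilities $p_i\ge1/n$. Then $\phi(i)=e_i/\sqrt{p_i}$ gives $\mathrm{WGC}(n,0,0)$.
3. *Bounded leverage.* Suppose that at each $x$, the vector $g=\nabla f(x,u)$ satisfies $g^\top(\mathbb E[gg^\top])^{+}g\le n$ almost surely. Whitening $g$ gives $\mathrm{WGC}(n,0,0)$.

### 2.2 Linear Coupling with a Sampled Mirror Map

Let $\chi=1$ for the Euclidean norm and $\chi=n$ for any other norm. Put

$$H=GR+G^2/L+(L+\ell)\Theta+\sigma\sqrt\Theta .$$

For a target accuracy $\varepsilon\in(0,H]$ and $c=1/100$, define

$$\Lambda=\ln\frac{3nH}{\varepsilon},\qquad N=\Big\lceil\frac{4n\Lambda}{c^2}\Big\rceil,\qquad \gamma=\frac{4n}{cN},\qquad \bar\alpha=\frac1{300\chi(\ell+\sigma^2/\varepsilon)},$$

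with $\bar\alpha=\infty$ if $\ell=\sigma=0$.

The method runs in epochs. Each epoch has a step size $\alpha$ and a snapshot $y$, and it starts by drawing a buffer of $N$ stochastic gradients $h_1,\dots,h_N$ at $y$. Let $b_j(x)=\langle h_j,x-y\rangle$, and let

$$\eta(b)=(\varepsilon+|b|)\ln(1+|b|/\varepsilon)-|b|,\qquad\text{so that}\quad \eta''(b)=\frac1{\varepsilon+|b|}.$$

The buffer defines a regularizer, a penalty and a mirror map:

$$r(x)=\gamma\sum_{j=1}^N\eta(b_j(x)),\qquad \psi(x)=\frac cN\sum_{j=1}^N|b_j(x)|,\qquad W=\frac w\alpha+r.\tag{2.3}$$

---

**Algorithm 1** Linear Coupling with a Sampled Mirror Map

**Input:** a point $x_0\in X$ and the parameters above.

1. Set $y_0=z_0=x_0$, $A_0=\Theta/H$ and $k=0$.
2. **While** $A_k<12\Theta/\varepsilon$:
   - Set $a_{k+1}=\min\{4A_k,\ \sqrt{NA_k/(24L)},\ N\bar\alpha\}$ and $A_{k+1}=A_k+a_{k+1}/4$.
   - Set $\alpha=a_{k+1}/N$ and $\tau=a_{k+1}/(A_k+a_{k+1})$.
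   - Call the oracle $N$ times at $y=y_k$ and form $r,\psi,W$ as in (2.3).
   - Set $v_1=\arg\min_{v\in X}\{D_w(v,z_k)/\alpha+r(v)+\psi(v)\}$.
   - Draw an independent $M\ge1$ with $\Pr(M\ge t)=(1-1/N)^{t-1}$.
   - **For** $t=1,\dots,M$:
     - $x_t=\tau v_t+(1-\tau)y_k$;
     - $v_{t+1}=\arg\min_{v\in X}\{\langle\nabla f(x_t,u_t),v\rangle+\psi(v)+D_W(v,v_t)\}$.
   - Set $z_{k+1}=v_{M+1}$, $y_{k+1}=\tau v_{M+1}+(1-\tau)y_k$ and $k\leftarrow k+1$.
3. **Return** $y_k$.

---

**Theorem 2.1.** *In the setting of Subsection 2.1, assume interpolation and $\mathrm{WGC}(n,\ell,\sigma)$. The output $\hat y$ of Algorithm 1 satisfies $\mathbb E f(\hat y)-f(x^*)\le\varepsilon$, and the expected number of oracle calls is*

$$O\left(n\Lambda^2+\sqrt{\frac{n\Lambda L\Theta}{\varepsilon}}+\chi\Big(\frac{\ell\Theta}{\varepsilon}+\frac{\sigma^2\Theta}{\varepsilon^2}\Big)\right).$$

*The constant is absolute. For finite sums and for gradients of leverage at most $n$, the last term is zero in every norm.*

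**Remark 2.2.** Interpolation may be approximate. If $f(x^*)-\mathbb E_u\min_X f(\cdot,u)\le\nu$, take $c=\varepsilon/(100(\varepsilon+\nu))$. Theorem 2.1 then holds with $n$ replaced by $n(1+\nu/\varepsilon)^2$ in the first two terms. Some such loss is unavoidable. Minimizing a mixture of the two losses $x$ and $-x$ on $[-1,1]$, with unknown probabilities $\frac12\pm2\varepsilon$, amounts to testing a coin and takes $\Omega(\varepsilon^{-2})$ calls.

**Remark 2.3.** The epoch lengths can be drawn in advance. Conditioning their sum to be at most twice its mean gives a fixed budget and at most doubles the expected error.

**Remark 2.4.** The proof allows a random $x_0$ with $\mathbb ED_w(x^*,x_0)\le\Theta$. Suppose that $F(x)\ge\frac\mu2\|x-x^*\|_2^2$ in the Euclidean setting, and that $\sigma=0$. A run with $\varepsilon=\mu\Theta/2$ then halves $\Theta$. Restarting gives total cost $\tilde O(n+\sqrt{nL/\mu}+\ell/\mu)$, with only polylogarithmic dependence on $1/\varepsilon$.

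The dependence on $n$, $\ell$ and $\varepsilon$ cannot be improved beyond logarithms.

**Theorem 2.5.** *Consider the Euclidean setting with $X$ the ball of radius $\sqrt{2\Theta}$ around $x_0$. Let $L\Theta/\varepsilon$ exceed a suitable absolute constant, let $n\le L\Theta/\varepsilon$ be a positive integer, and let $\ell\le L$. Suppose that a randomized algorithm makes $T$ calls and has expected error at most $\varepsilon$ on all interpolating $\mathrm{WGC}(n,\ell,0)$ problems with $G\le LR$. If the dimension is sufficiently large, then*

$$T=\Omega\Big(\sqrt{nL\Theta/\varepsilon}+\ell\Theta/\varepsilon\Big).$$

*The first term is already necessary for uniform averages of $n$ losses.*

The next result concerns a population in which no sample is ever drawn twice.

**Corollary 2.6.** *Consider the Euclidean setting with interpolation, and let $u$ be uniform on $(\mathbb R/\mathbb Z)^p$. Write $\hat g_x(\xi)$ for the Fourier coefficients of $u\mapsto\nabla f(x,u)$. Assume that*

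$$\sum_{\xi\in\mathbb Z^p}(1+\|\xi\|_2^2)^s\|\hat g_x(\xi)\|_2^2\le S^2\qquad\text{for all }x\in X .$$

*Treat $p,s,S,L,G,R,\Theta$ as constants.*

1. *If $s>p/2$, then $\tilde O(\varepsilon^{-2(p+s)/(p+4s)})$ calls suffice. This exponent is smaller than 1.*
2. *If the coefficients decay exponentially, uniformly in $x$, then $\tilde O(\varepsilon^{-1/2})$ calls suffice.*
3. *If $0\le s\le p/2$, then $\Omega(1/\varepsilon)$ calls are necessary in the worst case over problems whose constants are $O(1)$.*

Theorem 2.1 is proved in Section 3. Theorem 2.5 and Corollary 2.6 are proved in Appendix B.

### 2.3 Main idea of the analysis

An accelerated variance-reduced method subtracts the snapshot noise $\nabla f(y,u)-\nabla f(y)$ from each stochastic gradient. Our oracle does not reveal this vector. The leverage bound shows, however, that it is a combination $\sum_j\lambda_jh_j$ of the buffer with small coefficients, up to the residual in (2.2). We do not need to find the coefficients. It is enough to make the mirror map stiff along every $h_j$, so that noise of this form barely moves the iterate.

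Stiffness also makes $x^*$ harder to reach. Since $\eta$ grows almost linearly, the cost per step is a small multiple of $\mathbb E_u|\langle\nabla f(y,u),y-x^*\rangle|$. Under interpolation the quantity inside the absolute value is nonnegative, so the cost is a small multiple of $\Gamma(y)$.

This may be much larger than $F(y)$. But mirror descent actually gains $\Gamma$ at each query point, and the usual analysis weakens this gain to $F$ by convexity. We keep part of the gain in reserve. It pays for the mirror map of the next epoch.

## 3 Analysis

We prove the version of Theorem 2.1 in Remark 2.2, so $c=\varepsilon/(100(\varepsilon+\nu))$. Until the final proof we consider one epoch with given $y=y_k$ and $z=z_k$. We define $v_t$ and $x_t$ for all $t\ge1$ by continuing the inner loop indefinitely. The symbol $\mathbb E_t$ denotes expectation over $u_t$, given the buffer and $u_1,\dots,u_{t-1}$. Put

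$$\beta=\frac{1-\tau}{\tau}=\frac{A_k}{a_{k+1}},\qquad \Delta_t=v_{t+1}-v_t .$$

The choice of $a_{k+1}$ ensures that

$$\beta\ge24\alpha L.\tag{3.1}$$

The descent step is the move from $x_t$ to $x_{t+1}=x_t+\tau\Delta_t$.

**Lemma 3.1 (Descent lemma).** *For every $t\ge1$,*

$$\langle\nabla f(x_t),v_{t+1}-x^*\rangle+\frac{\|\Delta_t\|^2}{4\alpha}\ \ge\ \Gamma(x_t)-F(x_t)+(\beta+1)F(x_{t+1})-\beta F(y)+\beta D_f(y,x_t).$$

*Proof.* Since $v_t-x_t=\beta(x_t-y)$,

$$\langle\nabla f(x_t),v_t-x^*\rangle=\Gamma(x_t)+\beta\big(D_f(y,x_t)+F(x_t)-F(y)\big).$$

Smoothness and $1/\tau=\beta+1$ give

$$\langle\nabla f(x_t),\Delta_t\rangle\ge(\beta+1)\big(F(x_{t+1})-F(x_t)\big)-\frac{L\tau}2\|\Delta_t\|^2 .$$

By (3.1), $L\tau/2\le1/(4\alpha)$. Adding the two displays proves the claim. ∎

Next we express the noise through the buffer. The coefficients below are used only in the analysis. Let $\pi_0=n\,e^{-N/(8n)}$.

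**Lemma 3.2 (Noise decomposition).** *There are functions $\lambda_1(u),\dots,\lambda_N(u)$ and a number $\vartheta\ge0$, determined by the samples in the buffer, with the following properties.*

1. *$|\lambda_j(u)|\le4n/N$ almost surely, and $\mathbb E_u\lambda_j^2\le4n/N^2$.*
2. *For every $x\in X$, the vector $\zeta=\nabla f(x,u)-\nabla f(x)-\sum_j\lambda_j(u)h_j$ satisfies $\mathbb E_u\|\zeta\|_*^2\le24LD_f(y,x)+\vartheta$.*
3. *Averaging over the buffer, $\mathbb E\vartheta\le18\chi(\ell F(y)+\sigma^2)+4G^2\pi_0$.*

*Proof.* Take $\phi$ and $V$ from (2.2) at the point $y$, and let $e(u)=\nabla f(y,u)-V\phi(u)$. Write $h_j=V\phi_j+e_j$ for the corresponding decomposition of the buffer, and put $C=\frac1N\sum_j\phi_j\phi_j^\top$.

We use the matrix Chernoff bound [Tropp, 2012]. It states that a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $n$ and with total mean $NI$, has smallest eigenvalue below $N/2$ with probability at most $me^{-N/(8n)}$. Thus $C\succeq I/2$ except with probability at most $\pi_0$. On the exceptional event, set $\lambda=0$ and $\vartheta=4G^2$. Properties 1 and 2 are then immediate.

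Otherwise, set

$$\lambda_j(u)=\frac1N\,\phi_j^\top C^{-1}\big(\phi(u)-\mathbb E_u\phi\big).$$

We have $\|C^{-1}\phi_j\|_2\le2\sqrt n$, $\|\phi(u)-\mathbb E_u\phi\|_2\le2\sqrt n$ and $\operatorname{Cov}(\phi)\preceq I$. These give property 1.

By construction, $\sum_j\lambda_j\phi_j=\phi(u)-\mathbb E_u\phi$. With $\delta=\nabla f(x,u)-\nabla f(y,u)$, it follows that

$$\zeta=(\delta-\mathbb E_u\delta)+(e-\mathbb E_ue)-\sum_j\lambda_je_j .\tag{3.2}$$

Centering multiplies a second moment by at most 4 in any norm. By (2.1), the first two terms have second moments at most $8LD_f(y,x)$ and $4\,\mathbb E_u\|e\|_*^2$.

For the third term, let $\Phi$ be the matrix with columns $\phi_j$. Then

$$\mathbb E_u[\lambda\lambda^\top]\preceq N^{-2}\Phi^\top C^{-2}\Phi .$$

The nonzero eigenvalues of the right side are those of $C^{-1}/N$. Its operator norm is therefore at most $2/N$, and its trace is at most $2n/N$. Let $\bar e=\frac1N\sum_j\|e_j\|_*^2$. In the Euclidean norm, the operator norm bound gives $\mathbb E_u\|\sum_j\lambda_je_j\|_2^2\le2\bar e$. In any norm, the triangle and Cauchy–Schwarz inequalities give

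$$\mathbb E_u\Big\|\sum_j\lambda_je_j\Big\|_*^2\le N\bar e\;\mathbb E_u\|\lambda\|_2^2\le2n\bar e .$$

Hence (3.2) yields property 2 with $\vartheta=12\,\mathbb E_u\|e\|_*^2+6\chi\bar e$. Since $\mathbb E\bar e=\mathbb E_u\|e\|_*^2\le\ell F(y)+\sigma^2$, property 3 follows. ∎

The next lemma shows that the sampled mirror map absorbs the buffer part of the noise. Define

$$U_t=D_W(x^*,v_t)+\psi(v_t).$$

We use the three-point inequality: if $q$ is convex and $v$ minimizes $q+W$ over $X$, then $(q+W)(x)\ge(q+W)(v)+D_W(x,v)$ for all $x\in X$.

**Lemma 3.3 (Mirror descent guarantee).** *We have $U_1\le D_w(x^*,z)/\alpha+r(x^*)+\psi(x^*)$. Moreover, for every $t\ge1$,*

$$\mathbb E_t\Big[\langle\nabla f(x_t),v_{t+1}-x^*\rangle+\frac{\|\Delta_t\|^2}{4\alpha}+U_{t+1}\Big]\le U_t+\psi(x^*)+c\varepsilon+\beta D_f(y,x_t)+\alpha\vartheta .$$

*Proof.* The first claim is the three-point inequality for $v_1$, after dropping the nonnegative terms $D_w(v_1,z)/\alpha$ and $r(v_1)$.

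For the second claim we need a scalar estimate. For all $b,b'\in\mathbb R$ and $|\theta|\le1$,

$$\theta(b-b')-D_\eta(b',b)\le\theta^2(\varepsilon+|b|).\tag{3.3}$$

To see this, put $B=\varepsilon+|b|$ and $\delta=|b-b'|$. Since $\eta''(b\pm s)\ge1/(B+s)$ for $s\ge0$, the left side is at most

$$|\theta|\delta-\int_0^\delta\frac{\delta-s}{B+s}\,ds .$$

The maximum over $\delta\ge0$ is attained at $\delta=B(e^{|\theta|}-1)$. It equals $B(e^{|\theta|}-1-|\theta|)$, which is at most $B\theta^2$.

Let $g_t=\nabla f(x_t,u_t)$. The three-point inequality for $v_{t+1}$ and the strong convexity of $w$ give

$$\langle g_t,v_{t+1}-x^*\rangle+\frac{\|\Delta_t\|^2}{2\alpha}+D_r(v_{t+1},v_t)+U_{t+1}\le D_W(x^*,v_t)+\psi(x^*).\tag{3.4}$$

By Lemma 3.2, applied at $x_t$ with the sample $u_t$,

$$\langle g_t,v_{t+1}-x^*\rangle=\langle\nabla f(x_t),v_{t+1}-x^*\rangle+\langle g_t-\nabla f(x_t),v_t-x^*\rangle+\sum_j\lambda_j\langle h_j,\Delta_t\rangle+\langle\zeta,\Delta_t\rangle .$$

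The second term on the right has conditional mean zero.

For the third term, note that $|\lambda_j|\le4n/N=c\gamma\le\gamma$. Applying (3.3) with $\theta=\lambda_j/\gamma$, $b=b_j(v_t)$ and $b'=b_j(v_{t+1})$ gives

$$-\sum_j\lambda_j\langle h_j,\Delta_t\rangle-D_r(v_{t+1},v_t)\le\sum_j\frac{\lambda_j^2}{\gamma}\big(\varepsilon+|b_j(v_t)|\big).$$

Since $\mathbb E_t\lambda_j^2/\gamma\le c/N$, the right side has conditional mean at most $c\varepsilon+\psi(v_t)$.

For the fourth term, $-\langle\zeta,\Delta_t\rangle\le\alpha\|\zeta\|_*^2+\|\Delta_t\|^2/(4\alpha)$. Lemma 3.2 and (3.1) give $\alpha\,\mathbb E_t\|\zeta\|_*^2\le\beta D_f(y,x_t)+\alpha\vartheta$. Substituting these three estimates into (3.4) completes the proof. ∎

The term $\beta D_f(y,x_t)$ is gained in Lemma 3.1 and spent in Lemma 3.3. Summing over an epoch gives the following lemma, proved in Appendix A. It is the only place where interpolation is used.

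**Lemma 3.4 (Coupling lemma).** *Given $y=y_k$ and $z=z_k$, the points $y^+=y_{k+1}$ and $z^+=z_{k+1}$ satisfy*

$$\begin{aligned}\mathbb E\Big[\tfrac34\Gamma(y^+)+\beta F(y^+)+\frac{D_w(x^*,z^+)}{\alpha N}\Big]\le{}&\tfrac14\Gamma(y)+\beta F(y)+\frac{D_w(x^*,z)}{\alpha N}\\&+6c(\varepsilon+\nu)+18\chi\bar\alpha\sigma^2+\beta H\pi_0 ,\end{aligned}$$

*where $\bar\alpha\sigma^2$ is read as $0$ if $\sigma=0$.*

*Proof of Theorem 2.1 and Remark 2.2.* The number $K$ of epochs is deterministic, and we bound it first. Every epoch but the last ends with $A_k<12\Theta/\varepsilon$. Also $A_{k+1}\le2A_k$, which implies $a_{k+2}\le2a_{k+1}$. According to which term attains the minimum defining $a_{k+1}$, an epoch does one of three things:

- it doubles $A_k$;
- it increases $\sqrt{A_k}$ by at least $a_{k+1}/(4(1+\sqrt2)\sqrt{A_k})\ge\frac1{48}\sqrt{N/L}$;
- it increases $A_k$ by $N\bar\alpha/4$.

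Consequently,

$$K\le1+\log_2\frac{12H}\varepsilon+167\sqrt{\frac{L\Theta}{N\varepsilon}}+\frac{14400\,\chi(\ell+\sigma^2/\varepsilon)\Theta}{N\varepsilon}.\tag{3.5}$$

An epoch makes $2N$ calls in expectation, and $N=O(n\Lambda(1+\nu/\varepsilon)^2)$. This gives the stated complexity.

Since $N\ge40000\,n\Lambda$ and $\chi\le n$, inequality (3.5) also gives $K\le7(H/\varepsilon)^2$. Moreover $\pi_0\le ne^{-5000\Lambda}$. Hence $KH\pi_0\le\varepsilon/4$.

To bound the error, define

$$P_k=\mathbb E\Big[A_kF(y_k)+\frac{a_{k+1}}4\Gamma(y_k)+D_w(x^*,z_k)\Big],$$

where $a_{K+1}$ is given by the same formula as the earlier $a_k$. Multiply Lemma 3.4 by $a_{k+1}=\alpha N$, and use $a_{k+1}\beta=A_k$. Because $\Gamma\ge F\ge0$ and $a_{k+2}\le2a_{k+1}$,

$$\frac{3a_{k+1}}4\Gamma(y_{k+1})\ge\frac{a_{k+1}}4F(y_{k+1})+\frac{a_{k+2}}4\Gamma(y_{k+1}).$$

We obtain

$$P_{k+1}\le P_k+a_{k+1}\big(6c(\varepsilon+\nu)+18\chi\bar\alpha\sigma^2\big)+A_kH\pi_0 .$$

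Initially $P_0\le2A_0H+\Theta=3\Theta$. Also $\sum_{k=1}^Ka_k\le4A_K$ and $A_K\ge12\Theta/\varepsilon$. Summing and dividing by $A_K$,

$$\mathbb EF(y_K)\le\frac{3\Theta}{A_K}+24c(\varepsilon+\nu)+72\chi\bar\alpha\sigma^2+KH\pi_0 .$$

Each of the four terms is at most $\varepsilon/4$. ∎

## 4 Future Work

**Memory and arithmetic.** For least squares, a constant number of stored vectors is enough. We do not know whether the same oracle complexity is possible for general convex losses with $o(n)$ stored gradients. The mirror step could also be solved inexactly, which we have not analyzed.

**Adaptivity.** Algorithm 1 needs the parameters of (2.2). One problem can satisfy this condition for many triples $(n,\ell,\sigma)$. It would be useful to compete with the best triple without knowing it.

**Remaining gaps.** For finite sums, the leading term exceeds the lower bound by a factor $\sqrt\Lambda$. Outside the Euclidean norm, we pay a factor $\chi=n$ on the residual, and we do not know whether it is needed. Corollary 2.6 locates the threshold for acceleration, but we have not shown that its exponent is optimal above the threshold.

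## A Proof of Lemma 3.4

Condition on the buffer. Lemmas 3.1 and 3.3 give, for every $t\ge1$,

$$\mathbb E\big[\Gamma(x_t)-F(x_t)+(\beta+1)F(x_{t+1})-\beta F(y)\big]\le\mathbb E[U_t-U_{t+1}]+\psi(x^*)+c\varepsilon+\alpha\vartheta .$$

Multiply by $\Pr(M\ge t)=N\Pr(M=t)$ and sum over $t$. All terms are bounded because $X$ is compact, and $M$ is independent of the infinite sequence of iterates. The result is

$$N\,\mathbb E\big[\Gamma(x_M)-F(x_M)+(\beta+1)F(y^+)-\beta F(y)\big]+\mathbb EU_{M+1}\le U_1+N\big(\psi(x^*)+c\varepsilon+\alpha\vartheta\big),$$

where we used $y^+=x_{M+1}$.

Since $\Gamma-F\ge0$ and $\Pr(M=t+1)=(1-1/N)\Pr(M=t)$,

$$\mathbb E[(\Gamma-F)(x_M)]\ge(1-1/N)\,\mathbb E[(\Gamma-F)(x_{M+1})]\ge\mathbb E\big[\tfrac34\Gamma(y^+)-F(y^+)\big].$$

Also $U_{M+1}\ge D_w(x^*,z^+)/\alpha$. Using the bound on $U_1$ from Lemma 3.3 and dividing by $N$,

$$\begin{aligned}\mathbb E\Big[\tfrac34\Gamma(y^+)+\beta F(y^+)+\frac{D_w(x^*,z^+)}{\alpha N}\Big]\le{}&\beta F(y)+\frac{D_w(x^*,z)}{\alpha N}\\&+\frac{r(x^*)+(N+1)\psi(x^*)}N+c\varepsilon+\alpha\vartheta .\end{aligned}\tag{A.1}$$

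We now bound the cost of the mirror map. We have $|b_j(x^*)|\le GR\le H$, $\eta(b)\le|b|\ln(1+|b|/\varepsilon)$ and $\gamma\Lambda\le c$. Therefore

$$r(x^*)+(N+1)\psi(x^*)\le3c\sum_j|b_j(x^*)| .$$

Each $-b_j(x^*)$ is distributed as $Y=\langle\nabla f(y,u),y-x^*\rangle$, which has mean $\Gamma(y)$. By convexity,

$$Y\ge f(y,u)-f(x^*,u)\ge-\big(f(x^*,u)-\min_Xf(\cdot,u)\big).$$

The negative part of $Y$ thus has mean at most $\nu$, and $\mathbb E|Y|\le\Gamma(y)+2\nu$. Averaging over the buffer,

$$\mathbb E\,\frac{r(x^*)+(N+1)\psi(x^*)}N\le3c\,\Gamma(y)+6c\nu .$$

Finally, (3.1) gives $4\alpha G^2\le\beta G^2/L\le\beta H$. By Lemma 3.2 and $F\le\Gamma$,

$$\alpha\,\mathbb E\vartheta\le18\chi\alpha\ell\,\Gamma(y)+18\chi\alpha\sigma^2+\beta H\pi_0 .$$

Substitute the last two bounds into (A.1). Since $\alpha\le\bar\alpha$, the coefficient of $\Gamma(y)$ is $3c+18\chi\alpha\ell\le0.09\le1/4$. ∎

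## B Proofs of Theorem 2.5 and Corollary 2.6

The lower bounds use two known devices: masking a hard loss by a Bernoulli variable, as in Novoselov et al. [2026], and the rare sample of Woodworth and Srebro [2021].

*Proof of Theorem 2.5.* Put $\kappa=L\Theta/\varepsilon$ and take $x_0=0$. We use the classical lower bound for exact gradients [Nemirovski and Yudin, 1983], in its form for randomized methods [Woodworth and Srebro, 2016]. There are constants $c_0,C_0>0$ such that the following holds when $L\Theta/\varepsilon'\ge C_0$ and the dimension is large enough. Any method with expected error at most $\varepsilon'$ on all convex $L$-smooth functions having a global minimizer in $X$ needs at least $c_0\sqrt{L\Theta/\varepsilon'}$ gradient queries in $X$.

Assume $\kappa\ge2C_0$, and let $q=\lceil2C_0n/\kappa\rceil/n$. Then

$$2C_0/\kappa\le q\le\min\{1,(2C_0+1)/n\}.$$

Given such a function $h$, let $qn$ of the $n$ losses equal $h$ and let the others be zero. This finite sum interpolates, and $f=qh$.

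The pattern of calls that sample $h$ does not depend on $h$. With probability at least $1/2$, it contains at most $2qT$ calls. Simulate the algorithm with the pattern drawn conditionally on this event. We obtain a method that uses at most $2qT$ exact gradients and has expected error at most $2\varepsilon/q$ on $h$. Hence $2qT\ge c_0\sqrt{\kappa q/2}$, which gives $T=\Omega(\sqrt{n\kappa})$.

For the second term, choose $\theta=\pm\sqrt{2\Theta}$ uniformly. Let the loss be $\frac\ell4(\langle e_1,x\rangle-\theta)^2$ with probability $1/(2T)$, and zero otherwise. Then $\mathbb E_u\|\nabla f(x,u)\|_2^2=\ell F(x)$, so (2.2) holds with $V=0$. With probability at least $1/2$, only zero losses are sampled, and the output is then independent of $\theta$. The expected error is therefore at least

$$\frac12\cdot\frac1{2T}\cdot\frac\ell4\cdot2\Theta=\frac{\ell\Theta}{8T}.$$

This gives $T\ge\ell\Theta/(8\varepsilon)$. ∎

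*Proof of Corollary 2.6.* Let $\phi$ be the real orthonormal trigonometric basis with frequencies $\|\xi\|_\infty\le D$. Then $\|\phi(u)\|_2^2=(2D+1)^p$ for every $u$. By Parseval's identity, $\mathrm{WGC}((2D+1)^p,0,SD^{-s})$ holds. Theorem 2.1 gives the cost

$$\tilde O\big(D^p+D^{p/2}\varepsilon^{-1/2}+D^{-2s}\varepsilon^{-2}\big).$$

Choosing $D=\lceil\varepsilon^{-3/(p+4s)}\rceil$ proves part 1. If the coefficients decay exponentially, then $D=O(\ln(1/\varepsilon))$ gives $\sigma\le\varepsilon$, which proves part 2.

For part 3, fix a nonzero smooth function $b$ with values in $[0,1]$ and support in $(0,1)^p$. Put $\delta=(2T)^{-1/p}$. On $X=[-1,1]$, let

$$f(x,u)=b(u/\delta)(x-\theta)^2,\qquad u\in[0,1)^p,$$

with $\theta=\pm1$ chosen uniformly. The Fourier coefficients of $b(\cdot/\delta)$ are $\delta^p\hat b(\delta\xi)$, where $\hat b$ decays faster than any polynomial. Its squared Sobolev norm is therefore $O(\delta^{p-2s})$, which is $O(1)$ for $s\le p/2$.

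With probability at least $1/2$, all $T$ samples miss the support of $b(\cdot/\delta)$, and the output is then independent of $\theta$. The expected error is at least $\frac12\delta^p\int b=\Omega(1/T)$. ∎
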